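\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\osc}{osc}
\newcommand{\dhsic}{\widehat{\mathrm{dHSIC}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\Flo}{F_{\mathrm{lo}}}
\newcommand{\Fhi}{F_{\mathrm{hi}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}

\begin{document}

\title{The smallest permuted value of HSIC and dHSIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\section*{Abstract}
\end{center}
A permutation test based on dHSIC ranks the observed statistic among the $(n!)^{d-1}$ values obtained by permuting the coordinates of the data. It was shown in \cite{rindt} that every fixed quantile of these values tends to zero. We ask how small the smallest of them is. Our main result gives the asymptotics of its logarithm, including the constant, for circular variables and a class of smooth kernels. For HSIC with the Gaussian kernel the smallest value is $\exp\{-(1+o(1))(n/3)^{1/3}\log n\}$, for every bandwidth and every positive continuous joint density. We also count the permutations whose statistic lies below each level on this scale. It turns out that the limiting mixture of chi-squared variables predicts the logarithm of the lower tail correctly down to the mass of a single permutation. Lastly we show that the law fails for uniform variables on an interval, because of the boundary.

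\section{Introduction}

The Hilbert--Schmidt Independence Criterion (HSIC) \cite{gretton} and its extension dHSIC to $d$ variables \cite{pfister} are estimated by the squared kernel distance between the empirical distribution of a dataset $D$ and the product of its empirical marginals. Tests based on them are usually calibrated by permutation. Rindt, Sejdinovic and Steinsaltz \cite{rindt} list the permuted statistics in order,
\begin{align*}
t_n^1(D)\geq t_n^2(D)\geq\dots\geq t_n^{(n!)^{d-1}}(D),
\end{align*}
and derive consistency of the test from the fact that the entry a fixed proportion of the way down the list tends to zero. A typical permutation thus makes the data look independent.\\

This suggests a question that we have not found in the literature: how independent can a permutation make the data look? That is, how small is the last entry $t_n^{\min}(D)$ of the list? The question also has a meaning outside testing. To integrate a function against a product distribution one can average it over all $n^d$ combinations of $d$ marginal samples \cite{kuntz}. The square root of $t_n^{\min}(D)$ is the least error, over the unit ball of the reproducing kernel Hilbert space, with which that average can be reproduced by $n$ combinations that use each observed value once.\\

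We answer the question for variables on the circle. For the Gaussian kernel we prove that
\begin{align}\label{eq:gauss}
\log\frac1{t_n^{\min}(D)}=(1+o_P(1))\,\frac{1}{d+1}\left(\frac{(d^2-1)\,(d+1)!}{2^{d-1}}\;n\right)^{1/(d+1)}\log n .
\end{align}
The constant depends neither on the bandwidth nor on the joint density, which need only be positive and continuous. For comparison, a typical permuted statistic is of order $1/n$, and the best bound on $t_n^{\min}(D)$ that we can extract from earlier work is $n^{-2}(\log n)^{O(1)}$. The general result (Theorem \ref{thm:main}) covers other smooth kernels, and locates the $\lceil (n!)^{(d-1)(1-u)}\rceil$-th smallest permuted statistic for every $u\in(0,1]$.\\

Sections \ref{sec:background} and \ref{sec:ordered} set up the problem. Section \ref{sec:relevant} discusses earlier work and describes the argument. Sections \ref{sec:moments} and \ref{sec:correct} develop the tools, and the main result is proved in Section \ref{sec:tail}. Section \ref{sec:boundary} explains why we work on a space without boundary.

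\section{Background}\label{sec:background}

\subsection{Kernels on the circle}

We identify the circle $\T=\mathbb R/\mathbb Z$ with $[0,1)$. Put $\phi_0=1$, and $\phi_b(x)=\cos 2\pi bx$ and $\phi_{-b}(x)=\sin 2\pi bx$ for integers $b\geq1$.

\begin{setting}
Fix $d\geq2$. The dataset $D=(x_1,\dots,x_n)$ is an i.i.d.\ sample from a continuous, strictly positive density $g$ on $\T^d$. We write $g_1,\dots,g_d$ for the marginal densities and $\Pi$ for the product of the marginal distributions. The kernel of the $j$-th variable is
\begin{align*}
k^j(x,y)=\sum_{b\in\mathbb Z}\lambda^j_b\,\phi_b(x)\phi_b(y),\qquad \lambda_b^j>0,\qquad \log(1/\lambda^j_b)\sim c_j\,\omega(|b|)\ \text{ as } |b|\to\infty,
\end{align*}
with $c_j>0$. Here either $\omega(y)=y^\beta$ for some $\beta>1$, or $\omega(y)=y\log y$, in which case we put $\beta=1$.
\end{setting}

The Gaussian kernel $\exp(-\|x-y\|^2/\sigma^2)$ on the unit circle of $\mathbb R^2$ has coefficients $2e^{-2/\sigma^2}I_{|b|}(2/\sigma^2)$ for $b\ne0$, where $I_b(z)\sim (z/2)^b/b!$ is the modified Bessel function. It therefore has $\omega(y)=y\log y$ and $c_j=1$ for every $\sigma$. The wrapped Gaussian kernel $\sum_{l\in\mathbb Z}\exp(-(x-y+l)^2/\sigma^2)$ has $\beta=2$ and $c_j=\pi^2\sigma^2$.

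\subsection{Classical tools}

We use the following published results. The $L^1$ and $L^2$ norms on a torus refer to the uniform probability measure, and the degree of a polynomial means its largest degree in any one variable.

\begin{enumerate}
\item[(a)] (Bernstein, Nikolskii; see \cite{zygmund}) A trigonometric polynomial $f$ of degree at most $m$ on $\T$ satisfies $\|f'\|_1\leq2\pi m\|f\|_1$ and $\|f\|_\infty\leq(2m+1)\|f\|_1$.
\item[(b)] (van der Corput; see \cite{stein}) If $f$ is real and smooth, and $f'$ is monotone with $|f'|\geq\lambda$ on an interval, then the integral of $e^{\ii f}$ over the interval has modulus at most $3/\lambda$.
\item[(c)] (P\'olya \cite{polya}) If $f$ is a monic complex polynomial of degree $\nu\geq1$, then $\{x\in\mathbb R:|f(x)|\leq y^\nu\}$ has measure at most $4y$.
\item[(d)] (Aistleitner, Bilyk and Nikolov \cite{abn}) For every Borel probability measure on $[0,1]^d$ and every $s\geq2$ there are $s$ points whose empirical distribution function is uniformly within $C_d(\log s)^{d-1/2}/s$ of the distribution function of the measure.
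\end{enumerate}
Applying (a) to each term of a Taylor series shows that a trigonometric polynomial $f$ of degree at most $m$ on $\T^p$ satisfies
\begin{align}\label{eq:osc}
\int_{\T^p}\ \sup_{|r|_\infty\leq h}|f(x+r)-f(x)|\,dx\leq\left(e^{2\pi pmh}-1\right)\|f\|_1 .
\end{align}

\section{The ordered permuted statistics}\label{sec:ordered}

\subsection{Notation}

As in \cite{rindt}, a permutation vector $\psi=(\psi^1,\dots,\psi^{d-1})$ sends $D$ to the dataset $\psi D$ with rows $(x_i^1,x^2_{\psi^1(i)},\dots,x^d_{\psi^{d-1}(i)})$. We call the numbers $x_i^j$ the entries of $D$. Every arrangement of the entries into $n$ rows, with one entry from each variable in each row, equals $\psi D$ for exactly one $\psi$, up to the order of the rows.

Let $\hat\Pi$ be the product of the empirical marginals, which does not depend on $\psi$. Let $\Delta_\psi$ be the empirical distribution of $\psi D$ minus $\hat\Pi$. We write $\mu(f)$ for $\int f\,d\mu$. For $a\in\mathbb Z^d$ put $\phi_a(x)=\prod_j\phi_{a_j}(x^j)$ and $\lambda_a=\prod_j\lambda^j_{a_j}$. The statistic of \cite{pfister} is
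\begin{align}\label{eq:stat}
\dhsic(\psi D)=\iint\prod_{j=1}^dk^j(x^j,y^j)\,\Delta_\psi(dx)\Delta_\psi(dy)=\sum_{a\in\mathbb Z^d}\lambda_a\,\Delta_\psi(\phi_a)^2 .
\end{align}
Let $\#a$ be the number of nonzero components of $a$. We call $a$ \emph{mixed} if $\#a\geq2$ and \emph{full} if $\#a=d$. Since $\Delta_\psi$ has zero marginals, only mixed indices contribute to \eqref{eq:stat}.

\subsection{Defining the critical level}\label{sec:level}

\begin{definition}(Critical level) Let
\begin{align*}
\Phi(L)\coloneqq\frac12\sum_{a\in\mathbb Z^d}\left(L+\log\lambda_a\right)_+ .
\end{align*}
The critical level $L_n$ is the solution of $\Phi(L_n)=(d-1)\,n\log n$.
\end{definition}

As $y\to\infty$, the ratio $\log(1/\lambda_{\lfloor yx\rfloor})/\omega(y)$ tends to $\sum_jc_j|x_j|^\beta$, uniformly for bounded $x$. Only indices with $|a|_\infty=O(y)$ contribute to $\Phi(\omega(y))$, so a Riemann sum gives
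\begin{align}\label{eq:phi}
\Phi(\omega(y))\sim\kappa\,y^d\omega(y),\qquad\kappa\coloneqq\frac12\int_{\mathbb R^d}\Big(1-\sum_jc_j|x_j|^\beta\Big)_+dx .
\end{align}
Fix $u>0$ and put $L=u^{\beta/(d+\beta)}L_n$, so that $\Phi(L)\sim u(d-1)n\log n$. We will study the count
\begin{align*}
M_n(u)\coloneqq\big|\{\psi:\dhsic(\psi D)\leq e^{-L}\}\big| .
\end{align*}

\subsection{Reducing to finitely many moments}\label{sec:reduce}

Let $m=\lceil C\omega^{-1}(L)\rceil$, with the constant $C$ so large that $\sum_{|a|_\infty>m}\lambda_a\leq e^{-2L}$ for large $n$. By \eqref{eq:phi},
\begin{align}\label{eq:sizes}
\log m\asymp\log n,\qquad m^dL\asymp n\log n,\qquad m\log m=O(L),\qquad m^{d+1}=O(n).
\end{align}
Let $\A$ be the set of mixed indices with $|a|_\infty\leq m$, and let $N=|\A|\leq(3m)^d$. The \emph{moment vector} of a list of rows $y_1,\dots,y_s$ is
\begin{align*}
\Big(e^{-m}\sum_{i=1}^s\phi_a(y_i)\Big)_{a\in\A}.
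\end{align*}
We often regard it as a point of $\T^{\A}$. In all our applications $s$ is at most a power of $m$, so the factor $e^{-m}$ ensures that reduction modulo 1 loses nothing.

The tolerance for the $a$-th moment will be $\delta_a=e^{-m}\min\{1,(e^{-L}/\lambda_a)^{1/2}\}$. We have $\log(1/\delta_a)=m+\frac12(L+\log\lambda_a)_+=O(L)$, and only $O(m^{d-1})$ indices with $|a|_\infty\le m$ are not full. Hence
\begin{align}\label{eq:W}
W\coloneqq\prod_{a\in\A}\delta_a^{-1}=n^{(u(d-1)+o(1))n},\qquad W_0\coloneqq\prod_{a\in\A\text{ not full}}\delta_a^{-1}=n^{o(n)} .
\end{align}

The moment vector we aim for is $(ne^{-m}\hat\Pi(\phi_a))_a$. It is random, but it is determined by $d(2m+1)$ marginal empirical moments. Round each of these towards zero to a multiple of $e^{-L}m^{-m}/(dn)$, and let $\tau$ be the vector computed from the rounded values. For large $n$,
\begin{align}\label{eq:tau}
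|\tau_a-ne^{-m}\hat\Pi(\phi_a)|\leq\min\{\delta_a,m^{-m}\},
\end{align}
and $\tau$ belongs to a deterministic set $\mathcal G$ of size $e^{O(mL)}=n^{o(n)}$.

\section{Relevant work on small discrepancies}\label{sec:relevant}

Work on permuted kernel statistics since \cite{rindt} has concentrated on upper quantiles, which determine the power of the test; see \cite{kbw,ks}. Permuting columns in order to remove dependence is a familiar idea in simulation, where Iman and Conover \cite{iman} and Owen \cite{owen} use it to control correlations. These are finitely many moments, whereas dHSIC involves all of them.\\

Discrepancy theory controls all moments at once. Squared kernel distances of order $n^{-2}(\log n)^{O(1)}$ between a target distribution and $n$ equally weighted points are obtained in \cite{xu,dm}. Result (d), with the reranking used in Theorem \ref{thm:coarse} below, gives the same bound for $t_n^{\min}(D)$. Our problem differs from that of placing points freely, however. For the Gaussian kernel a regular grid of $n$ points has squared distance $\exp\{-(1+o(1))d^{-1}n^{1/d}\log n\}$ from the uniform distribution on $\T^d$, which is far smaller than \eqref{eq:gauss}. What limits a permutation is the number of available choices.\\

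In this respect the closest results concern random number partitioning \cite{kklo,lueker} and its vector form \cite{costello,tmr}. Turner, Meka and Rigollet \cite{tmr} show that the smallest signed sum of $n$ standard Gaussian vectors in dimension $N=o(n)$ has maximum norm of order $\sqrt n\,2^{-n/N}$, as a first moment calculation predicts. Their vectors have independent coordinates. Here the $N$ moments of a row are functions of just $d$ numbers, so the corresponding vectors are highly singular.

We borrow the method of smoothing and Fourier inversion used in discrepancy problems by Hoberg and Rothvoss \cite{hr}, which is related to the local limit theorem of Kuperberg, Lovett and Peled \cite{klp}. Those arguments need $n$ to be much larger than $N$; in \cite{hr} it must be at least of order $N^2\log N$. For the Gaussian kernel we have $N\asymp n^{d/(d+1)}$, which is outside this range, and we do not attempt a Gaussian approximation.\\

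Our argument runs as follows. We first show that the permutation distribution of the moment vector has almost no high frequencies. It follows that permuting a batch of rows can move its moments to any sufficiently close target, with an error much smaller than the distance moved. We then chain such corrections, using batches in cubes of increasing size, so that each stage can absorb the error left by the one before. This uses only a small proportion of the data. Nearly all rows are thus saved for a last correction, and this is what gives the sharp constant.

\section{Moments of randomly permuted data}\label{sec:moments}

In this section and in Theorems \ref{thm:batch} and \ref{thm:chain} the degree $m$ is a free parameter. Besides the trigonometric system $(\phi_b)_{|b|\leq m}$ we allow the \emph{monomial system} $\phi_b(x)=x^b$, $0\leq b\leq m$, on $[0,1)$. The definitions of $\phi_a$, $\A$, $N$ and the moment vector carry over unchanged.

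\subsection{Decay of the characteristic function}

The first result is a standard estimate of Cartan's type \cite{levin}, reduced to one dimension along rays as in \cite{bg}. We include the proof because we need the dependence on the size of the cube.

\begin{theorem}(Small values on a cube)\label{thm:cartan}
Let $f$ be entire on $\mathbb C^p$ with $|f(z)|\leq1$ for $|z|_\infty\leq9$. Let $Q\subset[0,1]^p$ be an axis-parallel cube of side $1/H$ with $\sup_Q|f|\geq e^{-\Lambda}$, where $\Lambda>0$. For $0<t<1$, the proportion of $Q$ on which $|f|\leq te^{-3\Lambda}$ is at most $12p\,t^{\log(4H)/\Lambda}$.
\end{theorem}
\begin{proof}
Let $x_0$ maximise $|f|$ on the closure of $Q$. For $y\in\partial Q$ put $f_y(z)=f(x_0+z(y-x_0))$, which is bounded by 1 for $|z|\leq8H$. By Jensen's formula it has $\nu\leq\Lambda/\log(4H)$ zeros $z_1,\dots,z_\nu$ in $|z|<2$. Divide $f_y$ by $\prod_i2(z-z_i)/(4-\bar z_iz)$. The quotient has no zeros in this disc, is bounded by 1 there, and has modulus at least $e^{-\Lambda}$ at the origin. By Harnack's inequality its modulus is at least $e^{-3\Lambda}$ for $|z|\leq1$. So
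\begin{align*}
|f_y(z)|\geq e^{-3\Lambda}\prod_{i=1}^\nu\frac{|z-z_i|}3,\qquad 0\leq z\leq1 .
\end{align*}
The set of $z\in[0,1]$ with $|f_y(z)|\leq te^{-3\Lambda}$ is thus empty if $\nu=0$, and otherwise has measure at most $12t^{1/\nu}$ by (c). Finally, a uniform point of $Q$ can be written as $x_0+z(y-x_0)$, where $z$ is independent of $y\in\partial Q$ and has density $pz^{p-1}\leq p$.
\end{proof}

Given an integer $H$, divide $[0,1)^d$ into $H^d$ equal cubes, which we call \emph{cells}. It will be important that the constant $C_0$ below does not depend on $K$ or $H$.

\begin{theorem}(Oscillation on most cells)\label{thm:cells}
For each $\eta>0$ there is $C_0=C_0(d,\eta)$ such that the following holds for every $K\geq1$, all sufficiently large $H$, and all $m$ that are sufficiently large in terms of $K$ and $H$. Let $q=\sum_{a\in\A}\theta_a\phi_a$ have real coefficients, let $j\neq l$, and suppose $\Theta\coloneqq\max\{|\theta_a|:a_ja_l\neq0\}>0$. Then for all but a proportion $\eta$ of the cells, a uniform point $Y$ of the cell satisfies
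\begin{align*}
\left|\E\,e^{\ii q(Y)}f_1(Y)f_2(Y)\right|\leq\left(e^{C_0m}/\Theta\right)^{K/m}
\end{align*}
whenever $|f_1|,|f_2|\leq1$, $f_1$ does not depend on coordinate $j$, and $f_2$ does not depend on coordinate $l$.
\end{theorem}
\begin{proof}
Here $C,C',C''\geq 1$ depend only on $d$ and $\eta$. The function $\partial_j\partial_lq$ is bounded by $e^{Cm}\Theta$ on $\{|z|_\infty\leq10\}$, and its maximum modulus on $[0,1]^d$ is at least $e^{-Cm}\Theta$. For the trigonometric system the second claim follows from orthogonality. For monomials it holds because the coefficients of a polynomial of degree $m$ are at most $e^{O(m)}$ times its maximum on the unit cube. By Theorem \ref{thm:cartan} applied to the unit cube, $|\partial_j\partial_lq|\geq e^{-C'm}\Theta$ outside a set of measure $\eta$. So all but a proportion $\eta$ of the cells contain a point where this inequality holds. Fix such a cell $Q$.

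For $x\in Q$, let $x'\in Q$ agree with $x$ except in coordinate $l$. The pairs $(x,x')$ form a cube $\tilde Q$ of dimension $d+1$. Consider
\begin{align*}
f(x,x')=\partial_jq(x)-\partial_jq(x').
\end{align*}
This is an integral of $\partial_j\partial_lq$, so $|f|\leq20e^{Cm}\Theta$ on the polydisc of radius 9. Take $x$ to be the point just found, and $x'$ at distance $\frac12e^{-(C+C')m}$ from it, which is possible inside $Q$ for large $m$. Cauchy's estimate gives $|\partial_j\partial_l^2q|\leq e^{Cm}\Theta$ on $Q$, so $|f(x,x')|\geq\frac14e^{-(C+2C')m}\Theta$. Theorem \ref{thm:cartan} therefore applies to $f/(20e^{Cm}\Theta)$ on $\tilde Q$ with $\Lambda=C''m$. It shows that $|f|\leq\lambda\coloneqq te^{-3C''m}\Theta$ on a proportion at most $12(d+1)t^{\log(4H)/(C''m)}$ of $\tilde Q$.

Let $(Y,Y')$ be uniform on $\tilde Q$, and let $\E_j$ denote the average over coordinate $j$. The Cauchy--Schwarz inequality in the coordinates other than $l$ removes $f_2$, and $f_1$ can then be taken outside $\E_j$. This gives
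\begin{align*}
\left|\E\,e^{\ii q(Y)}f_1(Y)f_2(Y)\right|^2\leq\E\left|\E_j\,e^{\ii(q(Y)-q(Y'))}\right| .
\end{align*}
The derivative of the phase in coordinate $j$ is $f$. On each segment in that direction, $\{|f|>\lambda\}$ is a union of $O(m)$ intervals on which $f$ is monotone. By (b) the right side is at most
\begin{align*}
12(d+1)\,t^{\log(4H)/(C''m)}+O(Hm/\lambda).
\end{align*}
Put $C_0=3C''+2$ and $y=e^{C_0m}/\Theta$. We may assume $y<1$, and we choose $t=e^{-m}\sqrt y$, so that $1/\lambda=e^{-m}\sqrt y$. The first term is at most $\frac12y^{2K/m}$ for large $H$, and then so is the second for large $m$.
\end{proof}

\begin{definition}(Stratified sample)
A list of $s$ rows is \emph{$S$-spread} if no cell contains more than $SsH^{-d}$ of them. A \emph{stratified sample} is a list $Y_1,\dots,Y_s$ of independent rows, each uniform on a prescribed cell.
\end{definition}

For a stratified sample let $G$ be the group of permutations of $\{1,\dots,s\}$ that only exchange rows in the same cell. A multinomial coefficient with $H^d$ classes is at most $H^{ds}$, so
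\begin{align}\label{eq:G}
|G|\geq s!\,H^{-ds}.
\end{align}
The law of the sample is invariant under every $\psi\in G^{d-1}$. Let $v(\psi)$ be the moment vector of the permuted sample. For $\xi\in\mathbb Z^{\A}$ let $\chi(\xi)$ be the average of $e^{2\pi\ii\,\xi\cdot v(\psi)}$ over $\psi\in G^{d-1}$.

\begin{theorem}(Decay of the characteristic function)\label{thm:decay}
For $0<\eta<1/2$ and $S\geq1$ there is $C_1=C_1(d,\eta,S)\geq2$ such that the following holds for every $K\geq1$, all sufficiently large $H$, and all $m,s$ that are sufficiently large in terms of $K$ and $H$. For an $S$-spread stratified sample, and any $\xi$ and $a$ with $|\xi_a|\geq e^{C_1m}$,
\begin{align}
\left|\E\,e^{2\pi\ii\,\xi\cdot v(\id)}\right|&\leq|\xi_a|^{-Ks/m},\label{eq:first}\\
\E|\chi(\xi)|^2&\leq|\xi_a|^{-Ks/m}+s^{-(1-2\eta)(\#a-1)s}.\label{eq:second}
\end{align}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:cells} to $q=2\pi e^{-m}\sum_{a'}\xi_{a'}\phi_{a'}$, with $\eta/(2S)$ in place of $\eta$ and $K'=4d^2K/\eta$ in place of $K$. Put $C_1=2C_0+2$. For each pair $j\neq l$ in the support of $a$, the bound of that theorem is at most $|\xi_a|^{-K'/(2m)}$, and the exceptional cells contain at most $\eta s/2$ rows. Taking $f_1=f_2=1$ and multiplying over the other rows proves \eqref{eq:first}.

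By invariance, $\E|\chi(\xi)|^2$ is the average over $\psi\in G^{d-1}$ of
\begin{align}\label{eq:pair}
\E\,e^{2\pi\ii\,\xi\cdot(v(\id)-v(\psi))}.
\end{align}
Let $\pi^j(i)$ be the row of the permuted sample that receives the entry $Y_i^j$. Fix $j$ in the support of $a$. For uniform $\psi$ the permutations $(\pi^j)^{-1}\pi^l$, $l\neq j$, are independent and uniform on $G$. At most $2^ss^{\eta s}$ permutations move fewer than $\eta s$ points, and by \eqref{eq:G} this is at most $s^{-(1-2\eta)s}|G|$. So for all but a proportion $s^{-(1-2\eta)(\#a-1)s}$ of the vectors $\psi$, there is $l$ in the support of $a$ such that $\pi^j(i)\neq\pi^l(i)$ for at least $\eta s$ rows $i$.

Fix such $\psi$ and $l$. At least $\eta s/2$ of these rows lie outside the exceptional cells for $(j,l)$. Each original row shares a permuted row with at most $d(d-1)$ others. We can therefore select greedily a set $I$ of at least $\eta s/(2d^2)$ of them, no two of which share a permuted row. Given the rows outside $I$, the expectation \eqref{eq:pair} factorises over $I$. For $i\in I$, the permuted row containing $Y_i^j$ does not contain $Y_i^l$, and no other permuted row contains $Y_i^j$. Hence each factor has the form treated in Theorem \ref{thm:cells}. The product has modulus at most $|\xi_a|^{-Ks/m}$, which proves \eqref{eq:second}.
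\end{proof}

We will always have $s\geq\epsilon m^{d+1}$ for some fixed $\epsilon>0$, and we always take $K$ so large, in terms of $\epsilon$ and $d$, that $Ks/m\geq8N+8$. For $i\geq3$ there are at most $i^{2N}$ vectors $\xi$ with $|\xi|_\infty=i$, so
\begin{align}\label{eq:sum}
\sum_{|\xi|_\infty>R}|\xi|_\infty^{-z}\leq R^{-z/2}\qquad\text{for } R\geq3,\ z\geq4N+4 .
\end{align}
In particular, summing \eqref{eq:first} and using Fourier inversion, we find that for large $H$
\begin{align}\label{eq:density}
v(\id)\text{ has a density on }\T^{\A}\text{ bounded by }(3e^{C_1m})^N+1=e^{O(m^{d+1})}.
\end{align}

\subsection{Smoothing the permutation distribution}\label{sec:smooth}

Take any numbers $\delta_a\in(0,1/8)$ and put $W=\prod_a\delta_a^{-1}$. Let $U$ be independent of the sample, with independent components $U_a$ having the triangular density on $[-\delta_a,\delta_a]$. The density of $U$ on $\T^{\A}$ is at most $W$. Its Fourier coefficients $w(\xi)$ lie in $[0,1]$, factorise over $a$, and sum to $W$.

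Let $F$ be the density of $v(\psi)+U$ given the sample, where $\psi$ is uniform on $G^{d-1}$. Its Fourier coefficients have modulus $w(\xi)|\chi(\xi)|$. Moreover, for every $y$,
\begin{align}\label{eq:count}
\text{at least }|G|^{d-1}F(y)/W\text{ vectors }\psi\text{ satisfy }|v(\psi)_a-y_a|\leq\delta_a\text{ for all }a,
\end{align}
with distances taken on $\T$. Given $R\geq 3$, write $F=\Flo+\Fhi$, where $\Flo$ contains the frequencies with $|\xi|_\infty\leq R$. The next result takes the place of a local limit theorem. It uses the fact that the unpermuted sample is a typical draw from its own permutation distribution.

\begin{theorem}(Positivity near the observed moments)\label{thm:positive}
Let $0<\gamma<1$ and suppose that $\E\|\Fhi\|_1\leq\gamma$. Then with probability at least $1-4\gamma$,
\begin{align*}
\Flo(v(\id)+U+r)>2\gamma\qquad\text{for all }r\text{ with }|r|_\infty\leq\gamma/(20NR).
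\end{align*}
\end{theorem}
\begin{proof}
Let $\Omega(y)=|\Fhi(y)|+\sup_r|\Flo(y+r)-\Flo(y)|$, where $r$ ranges as in the statement. Since $\|\Flo\|_1\leq1+\|\Fhi\|_1$, inequality \eqref{eq:osc} gives
\begin{align*}
\E\|\Omega\|_1\leq\gamma+(e^{\pi\gamma/10}-1)(1+\gamma)\leq2\gamma .
\end{align*}
Both $F$ and the law of the sample are invariant under $G^{d-1}$. So, given $F$, the point $y_0=v(\id)+U$ has density $F$, and
\begin{align*}
\PP\big(F(y_0)\leq\Omega(y_0)+2\gamma\big)=\E\int F\,1\{F\leq\Omega+2\gamma\}\leq4\gamma .
\end{align*}
Outside this event $\Flo(y_0+r)\geq F(y_0)-\Omega(y_0)>2\gamma$.
\end{proof}

\section{Correcting moments by permuting}\label{sec:correct}

For a list of rows, let $\mathcal D_\psi(q)$ be the sum of $q$ over the rows permuted by $\psi$, minus its sum over the original rows.

\subsection{Fine corrections}

\begin{theorem}(Correcting with one batch)\label{thm:batch}
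There is $C_2=C_2(d)\geq1$ such that for every $\epsilon>0$ the following holds, with some $c\in(0,1)$, for all large $m$ and for both systems. With probability at least $1-e^{-m}$, a batch of $s=\lceil\epsilon m^{d+1}\rceil$ i.i.d.\ uniform rows has the following property. For every $r\in\mathbb R^{\A}$ with $|r|_\infty\leq e^{-C_2m}$ there is $\psi$ with
\begin{align*}
|\mathcal D_\psi(\phi_a)-r_a|\leq m^{-cm}\qquad\text{for all }a\in\A .
\end{align*}
\end{theorem}
\begin{proof}
Use Theorem \ref{thm:decay} with $\eta=1/4$ and $S=2$. Then $C_1$ depends only on $d$, while $K$ and $H$ depend on $\epsilon$. Condition on the cells of the rows. This gives a stratified sample, which by Chernoff's bound is 2-spread except with probability $e^{-2m}$.

Take $R=e^{C_1m}$, $\gamma=e^{-2m}$ and $\delta_a=m^{-2cm}$, with $c$ so small that $W=m^{2cmN}\leq s^{s/8}$. Apply \eqref{eq:second} to the largest component of $\xi$ and sum using \eqref{eq:sum}. For large $m$,
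\begin{align*}
\E\|\Fhi\|_\infty\leq\sum_{|\xi|_\infty>R}w(\xi)\left(\E|\chi(\xi)|^2\right)^{1/2}\leq R^{-Ks/(4m)}+Ws^{-s/4}\leq\gamma^2 .
\end{align*}
By Markov's inequality and Theorem \ref{thm:positive}, except with probability $5\gamma$ we have $F(v(\id)+U+e^{-m}r)>0$ for all $r$ with $|r|_\infty\leq e^{-(C_1+2)m}$. By \eqref{eq:count}, some $\psi$ then satisfies $|v(\psi)-v(\id)-e^{-m}r|_\infty\leq2m^{-2cm}$. Multiplying by $e^m$ proves the claim with $C_2=C_1+2$.
\end{proof}

A single batch can only make exponentially small corrections. We now chain batches to make larger ones. Let $\mathcal T_m$ be the space of real trigonometric polynomials of degree at most $m$ on $\T^d$, with the seminorm
\begin{align*}
[q]\coloneqq m^{d-2}\sum_{j<l}\|\partial_j\partial_lq\|_1 .
\end{align*}

\begin{theorem}(Correcting with a chain of batches)\label{thm:chain}
For every $\epsilon>0$ there is $c\in(0,1)$ such that a list of at least $\epsilon m^{d+1}$ i.i.d.\ uniform rows has the following property with probability tending to 1 as $m\to\infty$. For every linear functional $r$ on $\mathcal T_m$ satisfying $|r(q)|\leq m^{1/3}[q]$ for all $q$, there is $\psi$ such that, for the trigonometric system,
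\begin{align*}
|r(\phi_a)+\mathcal D_\psi(\phi_a)|\leq m^{-cm}\qquad\text{for all }a\in\A .
\end{align*}
\end{theorem}
\begin{proof}
Put $A=2\pi d\,e^{1+5C_2}$. Constants $C$ in this proof depend only on $d$. We choose $\epsilon'$ small, then an integer $\ell_0$ large, and take $c$ from Theorem \ref{thm:batch} with $\epsilon'$. There is one stage for each $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$ with $\ell\leq m$. Define
\begin{align*}
h_\ell=1/\lceil Am/\ell\rceil,\qquad J_\ell=\lceil\sqrt{m/\ell}\,\rceil,\qquad s_\ell=\lceil\epsilon'\ell^{d+1}\rceil .
\end{align*}

\emph{Allocating the rows.} Give $2J_\ell s_\ell h_\ell^{-d}$ rows to stage $\ell$, and keep one more batch of $s_m$ rows for the end. Stage $\ell$ uses at most $C\epsilon'm^d\sqrt{m\ell}$ rows, so the total is at most $\epsilon m^{d+1}$ for small $\epsilon'$.

At stage $\ell$ divide $[0,1)^d$ into cubes $Q=x_Q+h_\ell[0,1)^d$, and form $J_\ell$ batches of $s_\ell$ rows in each. Call a batch successful if, after rescaling $Q$ to the unit cube, it has the property in Theorem \ref{thm:batch} for monomials of degree $\ell$. A given cube has too few rows with probability at most $e^{-J_\ell s_\ell/4}$. More than half of its batches fail with probability at most $2^{J_\ell}e^{-\ell J_\ell/2}$. Both bounds are at most $e^{-\sqrt m/4}$, and there are $O(m^d)$ cubes in all. So with probability tending to 1 every cube has at least $J_\ell/2$ successful batches, and the last batch has the property in Theorem \ref{thm:batch} for the trigonometric system of degree $m$. The rest of the proof is deterministic.

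\emph{Comparing seminorms.} For $q\in\mathcal T_m$ expand $q(x_Q+h_\ell z)=\sum_aT_{Q,a}(q)z^a$ in a Taylor series. Applying \eqref{eq:osc} on disjoint cubes of side $1/(2Am)$ at the points $x_Q$, and then (a), we get for mixed $a$
\begin{align*}
\sum_Q|\partial^aq(x_Q)|\leq Cm^d\|\partial^aq\|_1\leq C(2\pi m)^{|a|_1}[q].
\end{align*}
Since $mh_\ell\leq\ell/A$ and $\sum_{|a|_1=i}1/a!=d^i/i!$, it follows that
\begin{align}\label{eq:taylor}
\sum_Q\ \sum_{a\text{ mixed},\ |a|_1=i}|T_{Q,a}(q)|\leq C\,\frac{(2\pi d\ell/A)^i}{i!}\,[q].
\end{align}
For $i>\ell$ the right side is at most $Ce^{-5C_2i}[q]$. Let $[q]_\ell$ be the sum of $|T_{Q,a}(q)|$ over all $Q$ and all mixed $a$ with $|a|_\infty\leq\ell$. By \eqref{eq:taylor}, $[q]_\ell\leq Ce^\ell[q]$. In the other direction, differentiating the Taylor series gives
\begin{align*}
[q]\leq(mh_\ell)^{d-2}\sum_Q\sum_{a\text{ mixed}}|a|_1^2\,|T_{Q,a}(q)|\leq d^2\ell^d[q]_\ell+C\ell^{d-2}\sum_{i>\ell}i^2e^{-5C_2i}\,[q].
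\end{align*}
So $[q]\leq2d^2\ell^d[q]_\ell$ when $\ell_0$ is large.

\emph{One stage.} Whenever we permute a batch we add the resulting change to $r$. We claim that at the start of stage $\ell$
\begin{align}\label{eq:induct}
|r(q)|\leq J_\ell\,e^{-2C_2\ell}\,[q]\qquad\text{for all }q\in\mathcal T_m .
\end{align}
This holds for $\ell=\ell_0$ and large $m$, because $J_{\ell_0}\asymp\sqrt m$. If it holds for $\ell$, then $|r(q)|\leq\frac12J_\ell e^{-C_2\ell}[q]_\ell$. By the Hahn--Banach theorem we can write
\begin{align*}
r(q)=\sum_{Q,a}r_{Q,a}T_{Q,a}(q),\qquad|r_{Q,a}|\leq\tfrac12J_\ell\,e^{-C_2\ell},
\end{align*}
where $a$ runs over the mixed indices with $|a|_\infty\leq\ell$. In each cube divide the vector $(-r_{Q,a})_a$ equally among the successful batches, and permute each of them to produce its share with error at most $\ell^{-c\ell}$. Permuting a batch leaves the sum of $z^a$ unchanged if $a$ is not mixed, and changes it by at most $s_\ell$ for any $a$. The new functional is therefore bounded by
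\begin{align*}
CJ_\ell\left(\ell^{-c\ell}e^\ell+s_\ell\,e^{-5C_2\ell}\right)[q]\leq\tfrac12J_\ell\,e^{-4C_2\ell}[q],
\end{align*}
provided $\ell_0$ is large. As $J_\ell\leq2J_{2\ell}$, this is \eqref{eq:induct} for $2\ell$.

After the last stage \eqref{eq:induct} holds with some $\ell>m$. Since $[\phi_a]=O(m^d)$, we then have $|r(\phi_a)|\leq e^{-C_2m}$ for all $a\in\A$. The last batch reduces this to $m^{-cm}$.
\end{proof}

\subsection{A coarse correction}\label{sec:coarse}

We return to Setting 1, with $m$ as in Section \ref{sec:reduce}. We need an arrangement of the data that is accurate enough for Theorem \ref{thm:chain}, and in which most rows still form a stratified sample.

Fix $\epsilon\in(0,1)$ and a large $H$. Let $\underline g$ be the function that equals the infimum of $g$ on each cell. Mark the observations independently, $x_i$ with probability $\underline g(x_i)/g(x_i)$. The \emph{label} of an observation records its cell and whether it is marked. Given the labels, the entries of the marked observations are independent, and each is uniform on an interval of length $1/H$.

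For large $H$ we have $\underline g\geq(1-\epsilon/2)g$. By the law of large numbers there are then, with probability tending to 1, enough marked entries in each interval to assemble $\lfloor(1-\epsilon)n\Pi(Q)\rfloor$ rows in every cell $Q$. We assemble them by a rule that uses only the labels, and call them \emph{regular}. Each variable has $n'=\epsilon n+O(1)$ remaining entries, which we call \emph{free}. Given the labels, the regular rows form a stratified sample that is independent of the free entries.

\begin{theorem}(Arranging the free entries)\label{thm:coarse}
If $H$ is sufficiently large in terms of $\epsilon$ and $g$, then with probability tending to 1 the free entries can be arranged into rows so that, together with the regular rows, they form a dataset $\psi D$ with
\begin{align*}
|n\Delta_\psi(q)|\leq m^{1/3}[q]\qquad\text{for all }q\in\mathcal T_m .
\end{align*}
\end{theorem}
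\begin{proof}
Constants here depend only on $d$ and $g$. Let $\zeta$ be $1/H$ plus the largest oscillation of $g$ on a cell. We can make $\zeta/\epsilon$ as small as we like by increasing $H$. Let $\hat\Pi'$ be the product of the empirical distributions of the free entries, and let $\mu$ be the counting measure of the regular rows. The signed measure
\begin{align*}
\rho=n\hat\Pi-\mu-n'\hat\Pi'
\end{align*}
has zero marginals.

Divide $[0,1)^d$ into cubes $V$ of side $1/(Hm)$. By \eqref{eq:sizes}, for fixed $H$ the number $n|V|$ grows at least linearly in $m$. We apply Chernoff's bound to the counts in all these cubes and in their sides. With probability tending to 1, every side $V^j$ contains $n|V^j|(\epsilon g_j+O(\zeta))$ free entries of variable $j$, where $g_j$ is evaluated anywhere in $V^j$, and each of
\begin{align*}
\hat\Pi(V),\qquad\frac{\mu(V)}{(1-\epsilon)n},\qquad\hat\Pi'(V)
\end{align*}
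equals $\Pi(V)$ up to an error of $O(\zeta|V|)$, $O(\zeta|V|)$ and $O(\zeta|V|/\epsilon)$ respectively. Hence $|\rho(V)|\leq C\zeta n|V|$, $|\rho|(V)\leq Cn|V|$ and $\hat\Pi'(V)\geq|V|/C$. For $q\in\mathcal T_m$, inequality \eqref{eq:osc} gives $\sum_V|V|\osc_Vq\leq C\zeta\|q\|_1$. Together these bounds yield
\begin{align*}
|\rho(q)|\leq C\zeta n\|q\|_1\leq C'\zeta n\,\hat\Pi'(|q|).
\end{align*}
By the Hahn--Banach theorem there is $f$ with $|f|\leq C'\zeta n$ and $\rho(q)=\hat\Pi'(fq)$ on $\mathcal T_m$.

Let $Pf=\sum_j\E[f\mid x^j]-(d-1)\E f$, with expectations under $\hat\Pi'$. This is the orthogonal projection onto sums of functions of one variable, and it preserves $\mathcal T_m$. Since $\rho(Pq)=0$, we also have $\rho(q)=\hat\Pi'((f-Pf)q)$. Put
\begin{align*}
\nu=(n'+f-Pf)\,\hat\Pi' .
\end{align*}
This measure is nonnegative, because $|f-Pf|\leq2dC'\zeta n\leq n'$. Its marginals are the counting measures of the free entries, and $\mu+\nu$ agrees with $n\hat\Pi$ on $\mathcal T_m$.

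It remains to round $\nu$. By (d) there are $n'$ points whose number in every box $[0,x]$ is within $C(\log n)^d$ of $\nu([0,x])$. In each coordinate rank these points, breaking ties arbitrarily, and replace the $i$-th smallest value by the $i$-th smallest free entry. The sets of points with $j$-th coordinate at most $x^j$ before and after this replacement are nested, and their sizes differ by at most $C(\log n)^d$. So the counting measure $\nu'$ of the new rows has the same marginals as $\nu$, and $e(x)\coloneqq(\nu'-\nu)([0,x])$ is $O((\log n)^d)$. Integration by parts gives
\begin{align*}
n\Delta_\psi(q)=(\nu'-\nu)(q)=\sum_{I\subset\{1,\dots,d\},\ |I|\geq2}(-1)^{|I|}\int e(x^I,1)\,\partial_Iq(x^I,1)\,dx^I .
\end{align*}
Here $\partial_I=\prod_{j\in I}\partial_j$, the coordinates outside $I$ are set to 1, and the terms with $|I|\leq1$ vanish because the marginals agree. By (a), $\int|\partial_Iq(x^I,1)|\,dx^I\leq Cm^{d-|I|}\|\partial_Iq\|_1\leq C'[q]$. The result follows since $(\log n)^d=o(m^{1/3})$.
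\end{proof}

\section{The lower tail of the permutation distribution}\label{sec:tail}

We can now estimate the count $M_n(u)$ of Section \ref{sec:level}. The quantities $m$, $\delta_a$, $W$ and $\tau$ are those of Section \ref{sec:reduce}. The upper bound is a first moment calculation.

\begin{theorem}(Upper bound on the count)\label{thm:upper}
Assume Setting 1 and let $u,\epsilon>0$. Then with probability tending to 1,
\begin{align*}
M_n(u)\leq n^{(d-1)(1-u+\epsilon)n}.
\end{align*}
In particular, if $u>1$ then $M_n(u)=0$ with probability tending to 1.
\end{theorem}
\begin{proof}
Let $S=2\max\prod_jg_j$, and fix $H$ so that \eqref{eq:density} holds for $S$-spread stratified samples of size $n$. For each cell $Q$ fix a trigonometric polynomial $q_Q\geq1_Q$ with $\Pi(q_Q)<SH^{-d}$. If $\psi$ is counted by $M_n(u)$, then $\Delta_\psi(q_Q)=O(e^{-L/2})$ by \eqref{eq:stat}. Also $\hat\Pi(q_Q)\to\Pi(q_Q)$ in probability. So with probability tending to 1, every counted dataset $\psi D$ is $S$-spread. By \eqref{eq:stat} and \eqref{eq:tau}, the $a$-th component of its moment vector is within $3n\delta_a$ of $\tau_a$ for all $a\in\A$.

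Fix $\psi$ and a point of $\mathcal G$, and consider the event that $\psi D$ is $S$-spread and has moment vector this close to that point. Its probability is at most $(\max g)^n$ times its probability for uniform data. For uniform data, $\psi D$ is a stratified sample given its cells. By \eqref{eq:density}, \eqref{eq:sizes} and \eqref{eq:W} the probability is at most
\begin{align*}
e^{O(n)}(6n)^NW^{-1}=n^{-(u(d-1)+o(1))n}.
\end{align*}
Sum over the $(n!)^{d-1}$ vectors $\psi$ and the $n^{o(n)}$ points of $\mathcal G$, and apply Markov's inequality.
\end{proof}

\begin{theorem}(Lower bound on the count)\label{thm:lower}
Assume Setting 1, and let $0<u<1$ and $\epsilon>0$. Then with probability tending to 1,
\begin{align*}
M_n(u)\geq n^{(d-1)(1-u-4\epsilon)n}.
\end{align*}
\end{theorem}
\begin{proof}
We may assume that $(2d+6)\epsilon<1-u$ and $4\epsilon<\min\prod_jg_j$. By \eqref{eq:sizes}, Theorem \ref{thm:chain} applies to $\lfloor\epsilon n\rfloor$ rows; let $c$ be its constant. Put $R=m^{c'm}$, with $0<c'\leq c/2$ so small that $(3R)^N\leq n^{un}$. Next choose $K$ so large that $R^{-Kn/(4m)}\leq n^{-2n}$. Both choices are possible by \eqref{eq:sizes}. Finally choose $H$ large enough for Theorem \ref{thm:coarse} and for the uses of Theorem \ref{thm:decay} and \eqref{eq:density} below, in which $\eta=\epsilon$ and $S=2\max\prod_jg_j$.

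\emph{Dividing the rows.} Form the regular rows as in Section \ref{sec:coarse}. Draw $2\lfloor\epsilon n\rfloor$ cells independently and uniformly, and for each draw take an unused regular row from that cell. With probability tending to 1 no cell is exhausted, so we may treat these rows as i.i.d.\ uniform. Call the first half \emph{correcting} rows and the second half \emph{spare} rows. The other regular rows are the \emph{main} rows, and there are $s=(1-3\epsilon)n+O(1)$ of them.

With probability tending to 1 the conclusion of Theorem \ref{thm:coarse} holds, and the correcting rows have the property in Theorem \ref{thm:chain}. We can then arrange the free entries, and afterwards permute the correcting rows, so that $|n\Delta_\psi(\phi_a)|\leq m^{-cm}$ for all $a\in\A$. Let $v'$ be the resulting moment vector of the free and correcting rows, $v''$ that of the spare rows, and $v(\id)$ that of the main rows. By \eqref{eq:tau},
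\begin{align}\label{eq:close}
|\tau-v'-v''-v(\id)|_\infty\leq2m^{-cm}.
\end{align}

\emph{High frequencies of the main rows.} In this step and the next we condition on the labels and on the drawn cells. The main rows and the spare rows are then independent stratified samples, and we may assume that both are $S$-spread. Apply the construction of Section \ref{sec:smooth} to the main rows. Then $\E\|\Fhi\|_2^2\leq\sum_{|\xi|_\infty>R}w(\xi)\E|\chi(\xi)|^2$, and we split this sum in two.

If $|\xi_a|>R$ for some full $a$, use \eqref{eq:second} for the largest component with a full index. Summing $w$ over the other components gives the factor $W_0$. By \eqref{eq:sum} these terms contribute at most
\begin{align*}
W_0R^{-Ks/(2m)}+Ws^{-(1-2\epsilon)(d-1)s}.
\end{align*}
For the remaining $\xi$ use \eqref{eq:second} for the largest component. Their weights $w(\xi)$ sum to at most $(3R)^NW_0$, so they contribute at most
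\begin{align*}
R^{-Ks/(2m)}+(3R)^NW_0\,s^{-(1-2\epsilon)s}.
\end{align*}
By \eqref{eq:W} and the choices of $c'$ and $K$ we obtain, for large $n$,
\begin{align}\label{eq:l2}
\E\|\Fhi\|_2^2\leq n^{-(1-u-6\epsilon)n}.
\end{align}

\emph{Avoiding the exceptional set.} Let $\mathcal E=\{y:|\Fhi(y)|>1/n\}$. Its expected measure is at most $n^2$ times the right side of \eqref{eq:l2}. We claim that with probability tending to 1 the point
\begin{align*}
y=\tau-v'-v''+U
\end{align*}
is not in $\mathcal E$. Both $\tau$ and the arrangement that defines $v'$ depend on all of the data, so we take a union bound over their possible values. Fix a point of $\mathcal G$ in place of $\tau$, and fix one of the at most $n^{(d-1)(2\epsilon+o(1))n}$ arrangements of the free and correcting entries. Then $v''$ is independent of $(v',U,\mathcal E)$, and by \eqref{eq:density} it has density at most $e^{O(n)}$. The probability that $y\in\mathcal E$ for any of these choices is therefore at most
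\begin{align*}
n^{(2(d-1)\epsilon-(1-u-6\epsilon)+o(1))n}\to0 .
\end{align*}

\emph{The last correction.} By \eqref{eq:l2}, Theorem \ref{thm:positive} applies with $\gamma=1/n$. By \eqref{eq:close}, the point $y$ is within $2m^{-cm}\leq\gamma/(20NR)$ of $v(\id)+U$. Hence with probability tending to 1 we have $\Flo(y)>2/n$, and so $F(y)>1/n$. By \eqref{eq:count}, \eqref{eq:G} and \eqref{eq:W}, at least
\begin{align*}
\frac{|G|^{d-1}}{nW}\geq n^{(d-1)(1-u-3\epsilon+o(1))n}
\end{align*}
permutation vectors $\psi$ of the main rows satisfy $|(v(\psi)+v'+v''-\tau)_a|\leq2\delta_a$ for all $a$. They give distinct permutation vectors $\tilde\psi$ of the whole dataset. By \eqref{eq:tau}, each has $|\Delta_{\tilde\psi}(\phi_a)|\leq3e^m\delta_a/n$ for $a\in\A$. Since $|\Delta_{\tilde\psi}(\phi_a)|\le 2$ for every $a$, equation \eqref{eq:stat} gives
\begin{align*}
\dhsic(\tilde\psi D)\leq\frac{9N}{n^2}\,e^{-L}+4e^{-2L}\leq e^{-L}
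\end{align*}
for large $n$.
\end{proof}

The two bounds combine to give our main result.

\begin{theorem}(The smallest permuted statistics)\label{thm:main}
Assume Setting 1. For $u\in(0,1]$ let $t_{n,u}(D)$ be the $\lceil(n!)^{(d-1)(1-u)}\rceil$-th smallest permuted value of $\dhsic$, so that $t_{n,1}(D)=t_n^{\min}(D)$. Then
\begin{align*}
\frac{\log(1/t_{n,u}(D))}{L_n}\to u^{\beta/(d+\beta)}
\end{align*}
in probability. With $\kappa$ as in \eqref{eq:phi}, the critical level satisfies
\begin{align*}
L_n\sim\begin{cases}\dfrac{\log n}{d+1}\left(\dfrac{(d^2-1)\,n}{\kappa}\right)^{1/(d+1)}&\text{if }\omega(y)=y\log y,\\[3ex]
\left(\dfrac{(d-1)\,n\log n}{\kappa}\right)^{\beta/(d+\beta)}&\text{if }\omega(y)=y^\beta .\end{cases}
\end{align*}
\end{theorem}
\begin{proof}
Let $0<u'<u<u''$. By Theorems \ref{thm:upper} and \ref{thm:lower}, with probability tending to 1,
\begin{align*}
M_n(u'')<\lceil(n!)^{(d-1)(1-u)}\rceil\leq M_n(u').
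\end{align*}
On this event $\log(1/t_{n,u}(D))/L_n$ lies between $(u')^{\beta/(d+\beta)}$ and $(u'')^{\beta/(d+\beta)}$, which proves the first claim. For the second write $L_n=\omega(y)$, so that $\kappa y^d\omega(y)\sim(d-1)n\log n$ by \eqref{eq:phi}, and solve for $y$. When $\omega(y)=y\log y$ this uses $\log y\sim(\log n)/(d+1)$.
\end{proof}

For the Gaussian kernel $\kappa=2^{d-1}/(d+1)!$, which gives \eqref{eq:gauss}. For HSIC, that is $d=2$, the two kernels of Section \ref{sec:background} give
\begin{align*}
\text{(Gaussian)}\quad L_n\sim(n/3)^{1/3}\log n,\qquad\qquad\text{(wrapped Gaussian)}\quad L_n\sim2\sigma\sqrt{\pi n\log n}.
\end{align*}

The result can also be read as a statement about the usual asymptotic null distribution \cite{pfister}. For independent uniform variables, $n\,\dhsic(D)$ converges in law to $Z=\sum_{a\text{ mixed}}2^{-\#a}\lambda_aZ_a^2$, with independent standard normal $Z_a$. The event $Z\leq ne^{-L}$ requires every term with $a\in\A$ to be at most $ne^{-L}$. It occurs if each of these terms, and also the sum of all the others, is at most $e^{-L}$. That last sum has mean at most $e^{-2L}$. Multiplying probabilities shows that $\log\PP(Z\leq ne^{-L})\sim-\Phi(L)$. So for $0<u<1$ and a uniformly random permutation vector $\psi$,
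\begin{align*}
\frac{\log\PP\big(\dhsic(\psi D)\leq e^{-L}\,\big|\,D\big)}{\log\PP(Z/n\leq e^{-L})}\to1
\end{align*}
in probability. On this scale the limit law remains accurate until the permutations run out.

\section{What happens at a boundary?}\label{sec:boundary}

One might expect \eqref{eq:gauss} to hold on an interval too, with another constant. For uniform marginals it does not. The reason is the obstruction found by Bernstein \cite{bernstein} for quadrature with equal weights: near a corner, a polynomial of low degree can isolate a region of mass less than $1/n$. We adapt his argument to show that some assumption on the sample space is needed.

\begin{theorem}(A slower rate on the cube)\label{thm:cube}
Let $D$ be an i.i.d.\ sample from any distribution on $[0,1]^d$ with uniform marginals, and use the Gaussian kernel on $\mathbb R$ for each variable. There is a constant $C$ such that, with probability tending to 1,
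\begin{align*}
\log(1/t_n^{\min}(D))\leq Cn^{1/(2d)}\log n .
\end{align*}
\end{theorem}
\begin{proof}
Let $m=\lceil An^{1/(2d)}\rceil$ for a large constant $A$, and let $T_m$ be the Chebyshev polynomial. Put
\begin{align*}
f(x)=e^{-x^2/\sigma^2}\left(\frac{1-T_m(1-2x)/T_m(1+2m^{-2})}{1+m^2x}\right)^3 .
\end{align*}
The fraction is a polynomial. Since $T_m(1+2m^{-2})\geq3$, we have $f(x)\asymp(1+m^2x)^{-3}$ on $[0,1]$. As $m^2=o(n)$, Chebyshev's inequality shows that with probability tending to 1 the marginal empirical means of $f(x)$ and of $m^2xf(x)$ are all of order $m^{-2}$, with constants not depending on $A$. Define
\begin{align*}
f_1(x)=\prod_jf(x^j),\qquad f_2(x)=\Big(b-m^2\sum_jx^j\Big)f_1(x).
\end{align*}
Then $\hat\Pi(f_1)=O(m^{-2d})$, and $\hat\Pi(f_2)\geq m^{-2d}$ for a large constant $b$.

Take any $\psi$. If no row of $\psi D$ has $m^2\sum_jx^j<b$, then $\Delta_\psi(f_2)\leq-m^{-2d}$. Otherwise $f_1$ exceeds a positive constant at some row, and so $\Delta_\psi(f_1)\geq m^{-2d}$ if $A$ is large.

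The functions $\sqrt{(2/\sigma^2)^i/i!}\;x^ie^{-x^2/\sigma^2}$, $i\geq0$, form an orthonormal basis of the Hilbert space of the Gaussian kernel \cite{shs}. The polynomial factors of $f_1$ and $f_2$ have degree $O(m)$ and coefficients of size at most $e^{O(m)}$. Both functions thus have norm at most $e^{O(m\log m)}$, and the Cauchy--Schwarz inequality gives $\dhsic(\psi D)\geq e^{-O(m\log m)}$.
\end{proof}

Since $2d>d+1$, this is a smaller power of $n$ than in \eqref{eq:gauss}.

\section{Conclusion}

We have determined how small dHSIC can be made by permuting a sample of circular variables, up to a factor $1+o(1)$ in the logarithm, and how many permutations reach each level on that scale. The answer depends only on the spectrum of the kernel and on the number $(n!)^{d-1}$ of permutation vectors. It is the same under independence and under every alternative with a positive continuous density. The proof is not constructive, and we do not know how close to the minimum one can get in polynomial time. We have not proved a matching bound for Theorem \ref{thm:cube}, and kernels with more slowly decaying spectra, such as that of distance covariance, are not covered.

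\end{document}
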